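# Recovery without identification: fast bicriterion projections for finite unions of constant-dimensional subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a vector from noisy linear observations when the vector lies in one of $L$ given subspaces. The subspaces have dimension at most a constant $k$ and are otherwise arbitrary. Identifying the right subspace is at least as hard as point–hyperplane incidence search, where the known structures with polylogarithmic query time have size about $L^k$. We show that recovery avoids this cost.

For every fixed $\tau>0$, after preprocessing in expected time $\widetilde O(dL+L^{1+\tau})$ on a real RAM, every vector of such a model in $\mathbb R^d$ can be stably recovered from $O(\log L)$ observations in time $O(d+\log^3L)$. The hidden constants depend on $k$ and $\tau$, but the exponents do not depend on $k$. Our tool is a data structure for *bicriterion* tail projections, which may return a sum of constantly many subspaces. With this freedom, we reduce approximate nearest subspace search to approximate nearest point search. The reduction preserves the query exponent and adds only $\tau$ to the space exponent.

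## 1 Introduction

Many low-dimensional models of data are unions of subspaces. Examples include sparse combinations of dictionary atoms, piecewise linear surfaces, and databases that represent each object by a subspace of its appearances. The statistical side of these models is understood in full generality: a vector from any union of $L$ subspaces of dimension $k$ is stably determined by $O(k+\log L)$ random linear observations [5, 8]. The algorithmic side is less complete. General recovery algorithms call a routine that projects onto the model [4, 8], and this routine must be designed for each model separately.

Hegde, Indyk, and Schmidt [16] showed that approximate projections suffice, and they gave fast ones for low-rank matrices and histograms. Their framework applies to every union of subspaces, but it does not supply the projections. For a model that is simply a list, the default is still to try every subspace. This raises a question: *does every union of subspaces admit fast recovery, once it has been stored in a data structure of almost linear size?*

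There is a good reason to expect a negative answer. A projection with any finite approximation ratio decides whether a query point lies on one of the subspaces. For hyperplanes through the origin of $\mathbb R^{k+1}$, this is the online version of Hopcroft's incidence problem. In a standard model of geometric data structures, it requires size about $L^k$ for polylogarithmic query time, and query time about $L^{1-1/k}$ for nearly linear size [11].

We show that the answer is nevertheless positive for every constant $k$. We use a feature of the definitions in [16]: an approximate projection may return a subspace from a larger model, such as a sum of several model subspaces. In [16], this is a convenience in the design of particular algorithms. It turns out to remove the incidence barrier for all models of constant dimension. We make three contributions, each for fixed $k$ and $\tau>0$.

1. We construct bicriterion tail projections for an arbitrary list of $L$ subspaces, with space $O(dL^{1+\tau})$, query time $O(d\log L)$, and approximation ratio $O(\sqrt d)$.
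2. We improve the ratio to a constant, and we give a black-box reduction to approximate nearest neighbor search among points. In dimension $O(\log L)$, the constant ratio holds for all queries at once. The other guarantees hold for each query with high probability.
3. We obtain stable recovery for all signals and all noise vectors, with $O(\log L)$ observations, space $O(dL+L^{1+\tau})$, and decoding time $O(d+\log^3L)$.

The constants grow very quickly with $k$ and $1/\tau$, and we make no claim of practical efficiency. The results do not cover infinite unions such as low-rank matrices.

**Outline of the paper.** Section 2 states our results and discusses earlier work. Section 3 describes the main data structure, and Section 4 improves its ratio and applies it to recovery. The remaining proofs are in the appendices.

## 2 Our contributions

We use the notation of [16]. A *subspace model* is a collection $\mathbb U=\{U_1,\dots,U_L\}$ of linear subspaces of $\mathbb R^d$, and $\mathcal M(\mathbb U)$ is their union. We observe

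$$y=X\theta^*+e,\qquad \theta^*\in\mathcal M(\mathbb U),\tag{1}$$

where $X\in\mathbb R^{n\times d}$ is known and $e$ is arbitrary. We want an estimate with $\|\hat\theta-\theta^*\|\le C\|e\|$ in the Euclidean norm.

Let $P_U$ be the orthogonal projection onto $U$. We write $\operatorname{dist}(b,U)=\|b-P_Ub\|$ and $\operatorname{dist}(b,\mathbb U)=\min_j\operatorname{dist}(b,U_j)$. The model $\oplus^c\mathbb U$ consists of all sums $U_{j_1}+\dots+U_{j_c}$, with repetitions allowed. Our algorithms represent such a sum by its list of indices.

**Definition 1** (Approximate tail projection [16]). *A map $\mathcal T:\mathbb R^d\to\oplus^c\mathbb U$ is a $(C,\mathbb U,\oplus^c\mathbb U)$-approximate tail projection if $\operatorname{dist}(b,\mathcal T(b))\le C\operatorname{dist}(b,\mathbb U)$ for every $b$.*

**Definition 2** (Subspace RIP [16]). *A matrix $X$ has the $(\mathbb V,\delta)$-subspace RIP if $\bigl|\|X\theta\|^2-\|\theta\|^2\bigr|\le\delta\|\theta\|^2$ for every $\theta\in\mathcal M(\mathbb V)$.*

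**Standing assumptions.** The model consists of $L\ge2$ subspaces of dimension at most $k$, given by orthonormal bases. The parameters $k\ge1$ and $\tau\in(0,1]$ are constants. The notation $O(\cdot)$ hides dependence on all parameters declared constant, and $\widetilde O(\cdot)$ also hides powers of $\log L$. The theorems hold with

$$c=c(k,\tau)=(2k/\tau)^{O(k/\tau)},$$

where the constant in the exponent is absolute. We work on a real RAM that can find roots of constant-degree polynomials and draw uniform and Gaussian random numbers.

### 2.1 Bicriterion projections for arbitrary models

Our basic result makes no assumption on the angles between the subspaces. Its bounds are also independent of how close the query is to the model.

**Theorem 3.** *In expected time $O(dL^{1+\tau})$, we can build a data structure of size $O(dL^{1+\tau})$ that evaluates an $(O(\sqrt d),\mathbb U,\oplus^c\mathbb U)$-approximate tail projection in time $O(d\log L)$.*

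The randomness affects only the preprocessing time: the finished structure is correct for every query. Next, we remove the factor $\sqrt d$.

**Theorem 4.** *(i) Suppose $d\le a\log L$ for a constant $a\ge1$. In expected time $O(L^{1+\tau})$, we can build a data structure of size $O(L^{1+\tau})$ that evaluates a $(C,\mathbb U,\oplus^c\mathbb U)$-approximate tail projection in time $O(\log^3L)$. Here $C$ depends only on $a$ and $\tau$.*

*(ii) For arbitrary $d$, there is a randomized data structure of size $O(dL+L^{1+\tau})$ and query time $O(d\log L+\log^3L)$. For each fixed $b$, with probability at least $1-1/L$ it returns $V\in\oplus^c\mathbb U$ with $\operatorname{dist}(b,V)=O(\operatorname{dist}(b,\mathbb U))$.*

For smaller ratios we use nearest neighbor search as a black box. Call a triple of constants $(C,\sigma,q)$ with $\sigma\ge1$ *achievable for points* if the following holds. Any $N$ points in $\mathbb R^\ell$ can be stored in space $N^\sigma\operatorname{poly}(\ell,\log N)$ so that, for each fixed query, a $C$-approximate nearest neighbor is found with probability $2/3$ in time $N^q\operatorname{poly}(\ell,\log N)$.

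**Theorem 5.** *Let $(C,\sigma,q)$ be achievable for points and let $\varepsilon>0$ be a constant. There is a randomized data structure of size $\widetilde O(dL+L^{\sigma+\tau})$ and query time $\widetilde O(d+L^q)$. For each fixed $b$, with probability at least $1-1/L$ it returns $V\in\oplus^c\mathbb U$ with*

$$\operatorname{dist}(b,V)\le(1+\varepsilon)\,C\operatorname{dist}(b,\mathbb U).$$

For example, [18] gives ratio $1+\varepsilon$ with $q=0$ and $\sigma=O(1/\varepsilon^2)$. Combining [3] and [15] gives ratio $2+\varepsilon$ with $q=1/7$ and $\sigma=8/7$. None of these exponents involves $k$.

### 2.2 Recovery from linear observations

**Theorem 6.** *Let $X\in\mathbb R^{n\times d}$ have the $(\oplus^{c+1}\mathbb U,\delta)$-subspace RIP, where $n\le a\log L$ and $a\ge1$, $\delta<1$ are constants. In expected time $O(dL\log L+L^{1+\tau})$, we can build a decoder of size $O(dL+L^{1+\tau})$ with the following guarantee. For every $\theta^*\in\mathcal M(\mathbb U)$ and every $e$, given $y=X\theta^*+e$, it computes in time $O(d+\log^3L)$ an estimate with*

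$$\|\hat\theta-\theta^*\|\le C\|e\|,$$

*where $C$ depends only on $a$, $\tau$, and $\delta$.*

A Gaussian matrix with $n=O(\log L)$ rows satisfies the hypothesis with high probability (Fact 15). This order is optimal in the worst case. For $L$ orthogonal lines, stable recovery forces the images of $L$ unit vectors to be $\Omega(1)$-separated. If these images have bounded norm, a volume argument gives $n=\Omega(\log L)$.

The RIP assumption has the same form as in [16]. However, the decoder needs no user-supplied projection and never multiplies by $X$. Its running time does not depend on $\|\theta^*\|/\|e\|$, and the term $O(d)$ is spent only on writing down $\hat\theta$.

As an example, consider signals that are $k$-sparse in an arbitrary dictionary of $N$ atoms. After preprocessing in time $\widetilde O(dN^k+N^{k+\tau})$, each signal is recovered from $O(\log N)$ Gaussian observations in time $O(d+\log^3N)$. No incoherence is required.

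### 2.3 Why several subspaces are needed

The incidence barrier applies to more than the case $c=1$.

**Proposition 7.** *Let $1\le c'<k$. Deciding whether a query point lies on one of $L$ given lines in the plane reduces to evaluating a $(C,\mathbb U,\oplus^{c'}\mathbb U)$-approximate tail projection, for any finite $C$. The model has $L$ subspaces of dimension at most $k$ in constant ambient dimension. The reduction takes $O(L)$ preprocessing time and $O(1)$ time per query.*

In Erickson's partition graph model, a structure of size $s$ and query time $t$ for this planar problem satisfies $st^2=\Omega(L^2)$ [11]. For $\tau<1$, Theorem 3 with fewer than $k$ summands would beat this tradeoff by a polynomial factor. This is evidence that $c$ must grow with $k$, although it is not an unconditional lower bound. We do not know whether $c$ can be polynomial in $k$ for fixed $\tau$.

Conversely, Theorem 3 shows that the barrier is caused entirely by linear dependencies among constantly many subspaces. Suppose every sum of at most $c+1$ distinct model subspaces is direct. If $0\ne b\in U_j$, the returned sum contains $b$, so $j$ is one of its indices. For such models, exact incidence queries therefore take time $O(d\log L)$ with space $O(dL^{1+\tau})$, however small the angles are.

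### 2.4 Related work

The recovery frameworks of [4, 8, 16] take projections as given. The closest work on constructing projections for arbitrary lists concerns nearest flat search, where a single flat must be returned.

In high dimensions, Magen [19] obtains query time polynomial in $d$ and $\log L$ with quasi-polynomial space. Mahabadi [20] achieves polynomial space for affine lines. Basri, Hassner, and Zelnik-Manor [6] reduce subspace search to point search, but without a multiplicative guarantee. In constant ambient dimension, Agarwal, Rubin, and Sharir [1] answer queries among $k$-flats in polylogarithmic time with space $\widetilde O(L^{k+1})$, and they give a tradeoff between the two. Har-Peled, Indyk, and Mahabadi [14] find approximately optimal $k$-sparse representations over $N$ atoms with about $N^{k-1}$ nearest neighbor queries. The dual problem, in which the query is a flat, is studied in [2, 21]. We know of no earlier structure for arbitrary subspaces that combines almost linear space, polylogarithmic query time, and a multiplicative guarantee.

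Our proof draws on several known ideas. The rescaling in Lemma 11 is a regularized subspace version of Forster's transform [12], related to regularized Tyler estimators [22]. Kane, Lovett, and Moran [17] used Forster's transform for point location by linear decision trees. The sampling step is in the spirit of ridge leverage score sampling [10]. We hash with random hyperplanes [9], and alternating between spreading out the data and hashing it resembles data-dependent hashing [3]. Projecting out a common subspace before a point search appears in [14], and our grid is a coarse version of the bucketing method in [15].

The new ingredient is the dichotomy in Lemma 8. One rescaling spreads out the subspaces, and whenever noise destroys the rescaled signal, the query is already close to the span of a constant-size sample.

## 3 An algorithm for bicriterion tail projections

Two extreme cases explain the construction. If most pairs of subspaces form large angles, a few random hyperplanes separate them, and the direction of the query rules out most of the list. If all subspaces lie in a common space of small dimension, as in Hopcroft's problem, then a few of them span that space, and we can return their sum.

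A general model mixes these behaviors at many scales. We handle all scales with one linear map $S$, which contracts the span $W$ of a random sample and fixes $W^\perp$. The following lemma summarizes the result; its proof is in Appendix A.

**Lemma 8** (Splitting). *There are constants $t$ and $m=(2k/\tau)^{O(k/\tau)}$, and a number $K=O(\sqrt d)$, with the following property. For every nonempty $A\subseteq[L]$, the procedure* Split *computes in expected time $O(d|A|)$ a subspace $W\in\oplus^m\mathbb U$, sets $A_h\subseteq A$ for $h\in\{\pm1\}^t$, and a map $h(\cdot):\mathbb R^d\to\{\pm1\}^t$ such that:*

*(a) $|A_h|\le|A|/2$ for all $h$, and $\sum_h|A_h|^{1+\tau}\le\frac12|A|^{1+\tau}$.*

*(b) For every $b\in\mathbb R^d$ and every $j\in A$,*

$$j\in A_{h(b)}\qquad\text{or}\qquad\operatorname{dist}(b,W)\le K\operatorname{dist}(b,U_j).$$

*The map $h(\cdot)$ takes $O(d)$ space and evaluation time.*

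**Algorithm 1** Bicriterion tail projection

```
function Build(A)
    (W, h(·), {A_h}) ← Split(A)
    create a node storing A, W, and h(·)
    for each nonempty A_h do
        attach Build(A_h) as the child with label h
    return the node

function Project(b)
    v ← the root of the tree Build({1, ..., L})
    while v exists do
        record W_v
        v ← the child of v with label h_v(b)
    return the recorded subspace closest to b
```

*Proof of Theorem 3.* Let $A_v$ be the index set of node $v$. By (a), the tree has depth at most $\log_2L$, and the sum of $|A_v|^{1+\tau}$ at least halves from each level to the next. Hence

$$\sum_v|A_v|\le2L^{1+\tau}.\tag{2}$$

This bounds the space and the expected preprocessing time. A query spends $O(d)$ time at each node of a single path.

Let $U_{j^*}$ be a subspace nearest to $b$. The root contains $j^*$, so there is a last node $v$ on the path that contains $j^*$. The first alternative in (b) fails at this node. Therefore

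$$j^*\in A_v\qquad\text{and}\qquad\operatorname{dist}(b,W_v)\le K\operatorname{dist}(b,U_{j^*}).\tag{3}$$

The returned subspace is at least as close to $b$ as $W_v$. □

## 4 Better approximation ratios and recovery

At the node in (3), the residual of $b$ is at most $K$ times the optimal error. A net of resolution about $1/K$ therefore suffices to find one more useful summand.

Fix $\eta\in(0,1)$. For a node $v$ and $j\in A_v$, let $Y_{v,j}$ be an $\eta$-net of the unit ball of $P_{W_v^\perp}U_j$, contained in that ball and of size $O(\eta^{-k})$. Let $Y_v=\bigcup_{j\in A_v}Y_{v,j}$, with each point labeled by its index $j$.

**Lemma 9.** *Let $v$ satisfy (3), suppose $r=P_{W_v^\perp}b\ne0$, and put $u=r/\|r\|$. If $p\in Y_{v,j}$ satisfies $\|u-p\|\le C_0(\operatorname{dist}(u,Y_v)+\eta)$, then*

$$\operatorname{dist}(b,W_v+U_j)\le C_0(1+2\eta K)\operatorname{dist}(b,U_{j^*}).$$

*Proof.* For every $i$, the space $W_v+U_i$ is the orthogonal sum of $W_v$ and $P_{W_v^\perp}U_i$. Thus

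$$\operatorname{dist}(b,W_v+U_i)=\|r\|\operatorname{dist}(u,P_{W_v^\perp}U_i).$$

For $i=j$, this is at most $\|r\|\,\|u-p\|$. For $i=j^*$, the projection of $u$ onto $P_{W_v^\perp}U_{j^*}$ lies in the unit ball, so

$$\|r\|\operatorname{dist}(u,Y_v)\le\operatorname{dist}(b,U_{j^*})+\eta\|r\|.$$

Combining these bounds with $\|r\|\le K\operatorname{dist}(b,U_{j^*})$ proves the claim. □

The *refined structure* stores a point search structure for $Y_v$ at each node. At each node on its path, a query returns $W_v$ if $b\in W_v$. Otherwise it searches for the normalized residual and records the resulting sum $W_v+U_j$. At the end it returns the closest recorded sum. Theorems 4 and 5 follow from two choices of point search structure (Appendix B).

For recovery, we apply a single projection in the space of observations.

*Proof of Theorem 6.* Compute bases of the subspaces $XU_j\subseteq\mathbb R^n$ in time $O(dL\log L)$, and build the structure of Theorem 4(i) for them. Let $C_1$ be its ratio.

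On input $y$, it returns the indices of some $V\in\oplus^c\mathbb U$ with $\operatorname{dist}(y,XV)\le C_1\|e\|$. Let $\hat\theta$ minimize $\|y-X\theta\|$ over $\theta\in V$. This least squares problem has at most $ck$ unknowns, so $\hat\theta$ is found in time $O(n+d)$ from the stored bases and their images. Since $\hat\theta-\theta^*\in\mathcal M(\oplus^{c+1}\mathbb U)$, the RIP gives

$$\sqrt{1-\delta}\,\|\hat\theta-\theta^*\|\le\|X\hat\theta-y\|+\|e\|\le(C_1+1)\|e\|.\qquad\square$$

## A Proof of the splitting lemma

Fix a nonempty set $A\subseteq[L]$. We write $\mathbb E_j$ for the average over $j\in A$, and $B_j$ for a matrix whose columns are an orthonormal basis of $U_j$. We first show that a good rescaling exists, then compute one, and finally hash the rescaled subspaces.

### A.1 Rescaling a subspace model

**Lemma 10.** *For a positive definite matrix $H$ and a vector $w$, we have $w^TH^{-1}w=\max_{z\ne0}\langle w,z\rangle^2/(z^THz)$.*

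*Proof.* Apply the Cauchy–Schwarz inequality to $H^{-1/2}w$ and $H^{1/2}z$. Equality holds for $z=H^{-1}w$ when $w\ne0$. □

**Lemma 11.** *For every $D\ge1$, there is a symmetric matrix $0\preceq T\preceq I$ with the following properties.*

*(i) $\mathbb E_jP_{TU_j}\preceq I/D$.*

*(ii) Let $W=U_{j_1}+\dots+U_{j_m}$, where $m\ge32kD^2$ and the indices are independent and uniform in $A$. With probability at least $7/8$,*

$$\|P_{W^\perp}x\|\le2\|Tx\|\qquad\text{for all }x\in\mathbb R^d.\tag{4}$$

The matrix $T$ may be singular. For instance, when $D>1$ it must annihilate any vector common to all the subspaces.

*Proof.* For $\lambda>0$, consider the following function of a positive definite matrix $Q$:

$$\Phi(Q)=D\,\mathbb E_j\log\det(B_j^TQB_j+\lambda I)-\log\det Q+\operatorname{tr}Q.$$

The first term is bounded below. The remaining terms tend to infinity together whenever an eigenvalue of $Q$ tends to $0$ or $\infty$. Hence $\Phi$ has a minimizer $Q$, at which the gradient vanishes:

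$$D\,\mathbb E_jB_j(B_j^TQB_j+\lambda I)^{-1}B_j^T-Q^{-1}+I=0.$$

Multiplying on both sides by $T_\lambda=Q^{1/2}$ gives

$$T_\lambda^2+D\,\mathbb E_j\Pi_{j,\lambda}=I,\qquad\Pi_{j,\lambda}=T_\lambda B_j(B_j^TT_\lambda^2B_j+\lambda I)^{-1}B_j^TT_\lambda.\tag{5}$$

The range of $\Pi_{j,\lambda}$ lies in $T_\lambda U_j$. Its nonzero eigenvalues are $s^2/(s^2+\lambda)$, where $s$ runs over the singular values of $T_\lambda B_j$. Thus $0\preceq\Pi_{j,\lambda}\preceq I$ and $\|\Pi_{j,\lambda}\|_F^2\le k$. Equation (5) also gives $T_\lambda\preceq I$.

By compactness, there is a sequence $\lambda\to0$ along which $T_\lambda\to T$ and $\Pi_{j,\lambda}\to\Pi_j$ for all $j\in A$. The limits satisfy

$$T^2+D\,\mathbb E_j\Pi_j=I.\tag{6}$$

For (i), let $x\in U_j$ with $Tx\ne0$, and let $w\in\mathbb R^d$. Lemma 10 gives

$$w^T\Pi_{j,\lambda}w\ge\frac{\langle w,T_\lambda x\rangle^2}{\|T_\lambda x\|^2+\lambda\|x\|^2}.$$

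Passing to the limit and then maximizing over $x$ shows that $\Pi_j\succeq P_{TU_j}$. This also holds trivially if $TU_j=\{0\}$. Now (i) follows from (6).

For (ii), let $H=T^2+\frac Dm\sum_{i=1}^m\Pi_{j_i}$. By (6), the mean of $H$ is $I$. Independence gives

$$\mathbb E\|H-I\|_F^2\le D^2k/m\le1/32.$$

So $\|H-I\|_F<1/2$ with probability at least $7/8$. On this event, for all sufficiently small $\lambda$ in our sequence,

$$H_\lambda:=T_\lambda^2+\frac Dm\sum_{i=1}^m\Pi_{j_i,\lambda}\succeq I/2.$$

Given $x$, put $z=H_\lambda^{-1}T_\lambda x$, so that $\|z\|\le2\|T_\lambda x\|$. Since $T_\lambda$ is invertible,

$$x=T_\lambda^{-1}H_\lambda z=T_\lambda z+\frac Dm\sum_{i=1}^mT_\lambda^{-1}\Pi_{j_i,\lambda}z.$$

The $i$-th term of the sum lies in $U_{j_i}$. Therefore $\operatorname{dist}(x,W)\le\|T_\lambda z\|\le2\|T_\lambda x\|$. Letting $\lambda\to0$ proves (4). □

### A.2 Computing a rescaling

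We never compute $T$. Instead, we replace it by a matrix with constantly many parameters, which can be learned from a sample.

A *contraction on $W$* is a symmetric matrix $0\preceq S\preceq I$ that is the identity on $W^\perp$. Such a matrix maps $W$ into $W$, so

$$\|P_{W^\perp}x\|\le\|Sx\|\le\|x\|\qquad\text{for all }x.\tag{7}$$

A pair $(i,j)\in A\times A$ is *$S$-close* if some $x\in U_i$ and $x'\in U_j$ satisfy

$$\langle Sx,Sx'\rangle>\tfrac12\|Sx\|\,\|Sx'\|.$$

Let $\kappa(S)$ be the fraction of pairs in $A\times A$ that are $S$-close.

**Lemma 12.** *Let $T$ be as in Lemma 11, and let $W$ satisfy (4). Then some contraction $S$ on $W$ has $\kappa(S)\le104k/D$.*

*Proof.* Let $S=(P_WT^2P_W+P_{W^\perp})^{1/2}$. This is a contraction on $W$, and

$$\|Sx\|^2=\|TP_Wx\|^2+\|P_{W^\perp}x\|^2.$$

The numbers $\|Tx\|$ and $\|TP_Wx\|$ differ by at most $\|P_{W^\perp}x\|$. Together with (4), this yields

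$$\tfrac12\|Tx\|^2\le\|Sx\|^2\le13\|Tx\|^2.$$

In particular, $S=JT$ for a matrix $J$ with $\|J\|^2\le13$. For $x\in U_j$ and any $w$,

$$\langle w,Sx\rangle=\langle J^Tw,Tx\rangle\le\sqrt2\,\|P_{TU_j}J^Tw\|\,\|Sx\|.$$

Hence $\|P_{SU_j}w\|^2\le2\|P_{TU_j}J^Tw\|^2$, and Lemma 11(i) gives $\mathbb E_jP_{SU_j}\preceq(26/D)I$. It follows that

$$\mathbb E_i\mathbb E_j\|P_{SU_i}P_{SU_j}\|_F^2=\mathbb E_i\operatorname{tr}\bigl(P_{SU_i}\,\mathbb E_jP_{SU_j}\bigr)\le26k/D.$$

Every close pair has $\|P_{SU_i}P_{SU_j}\|_F^2>1/4$, so Markov's inequality completes the proof. □

We use three standard facts.

**Fact 13.** *Fix a first-order formula $\varphi(s,z)$ over the reals, where $s$ and $z$ are tuples of variables.*

*(i) The family of sets $\{z:\varphi(s,z)\}$, indexed by $s$, has finite VC dimension (by quantifier elimination [7] and [13]).*

*(ii) For a family of VC dimension $\Delta$ and any distribution on a finite set, a number of independent samples depending only on $\Delta$ and $\beta$ estimates the probabilities of all sets in the family within $\beta$, with probability at least $7/8$ [23].*

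*(iii) Given $z$, a real RAM with root finding can in constant time find an $s$ satisfying $\varphi(s,z)$, or report that none exists [7].*

**Lemma 14.** *Let $\beta\in(0,1)$ be a constant, $D=104k/\beta$, and $m=\lceil32kD^2\rceil$. In time $O(d)$, we can compute $W\in\oplus^m\mathbb U$ and a contraction $S$ on $W$ such that $\kappa(S)\le3\beta$ with probability at least $3/4$. The matrix $S$ can be stored and applied in $O(d)$ space and time.*

*Proof.* Sample $W$ as in Lemma 11 and compute an orthonormal basis of it. By Lemmas 11 and 12, with probability at least $7/8$ some contraction on $W$ has $\kappa\le\beta$.

In this basis, a contraction on $W$ is described by a symmetric matrix $S_0$ of order at most $km$. Whether $(i,j)$ is $S$-close depends only on $S_0$ and on constantly many numbers: the coordinates of $P_WB_i$ and $P_WB_j$, and the Gram matrix of $P_{W^\perp}[B_i\ B_j]$. After padding with zeros, closeness is a fixed first-order formula in these quantities. Indeed, it quantifies over the coefficients of $x$ and $x'$, and it asserts

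$$\langle Sx,Sx'\rangle>0\qquad\text{and}\qquad4\langle Sx,Sx'\rangle^2>\|Sx\|^2\|Sx'\|^2.$$

By Fact 13(i) and (ii), constantly many random pairs estimate $\kappa(S)$ within $\beta$ for all contractions on $W$, with probability at least $7/8$.

We output a contraction that minimizes the number of close pairs in this sample. To find it, apply Fact 13(iii) to each subset of the sample, asking for a matrix $0\preceq S_0\preceq I$ under which no pair in that subset is close. If both good events occur, the minimizer has $\kappa(S)\le3\beta$. Apart from this constant-size problem, the work consists of constantly many operations on vectors in $\mathbb R^d$. □

### A.3 Hashing the rescaled subspaces

*Proof of Lemma 8.* **Parameters.** For an integer $t$, put

$$\alpha=\frac1{4t\sqrt k},\qquad\nu=(3/\alpha)^k,\qquad\beta=(3/4)^t,\qquad R=(24\nu)^{1/\tau}.$$

Choose the smallest $t\ge48$ such that

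$$40\,\beta\,\nu^2R^2\le1.\tag{8}$$

Up to absolute constants, $\log(40\nu^2R^2)$ is at most $(k/\tau)\log(tk)$. So $t$ is at most an absolute constant times $(k/\tau)\log(2k/\tau)$. The number $m$ in Lemma 14 is then $(2k/\tau)^{O(k/\tau)}$. Set $K=1+\sqrt d/\alpha$.

**The procedure.** Compute $W$ and $S$ by Lemma 14. Draw independent standard Gaussian vectors $g_1,\dots,g_t\in\mathbb R^d$, and define

$$h(b)_\ell=\operatorname{sign}\langle g_\ell,Sb\rangle,$$

with $\operatorname{sign}0=1$.

For $j\in A$, let $N_j$ be an $\alpha$-net of the unit sphere of $SU_j$, consisting of at most $\nu$ unit vectors and chosen independently of the $g_\ell$. It is empty if $SU_j=\{0\}$. For $p\in N_j$, call position $\ell$ *uncertain* if

$$|\langle g_\ell,p\rangle|\le\alpha\Bigl(\|P_{SU_j}g_\ell\|+\frac{\|g_\ell\|}{\sqrt d}\Bigr).\tag{9}$$

Let $H(j,p)\subseteq\{\pm1\}^t$ consist of the strings that agree with $\operatorname{sign}\langle g_\ell,p\rangle$ at every position that is not uncertain. Define

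$$A_h=\{j\in A:\ h\in H(j,p)\text{ for some }p\in N_j\}.$$

Split repeats the whole procedure until (a) holds. One attempt, including this test, takes time $O(d|A|)$.

**Property (b) holds for every outcome.** Let $j\in A$, $\theta=P_{U_j}b$, and $e=b-\theta$. If $\|e\|\ge\alpha\|S\theta\|/\sqrt d$, then (7) gives

$$\operatorname{dist}(b,W)\le\|e\|+\|P_{W^\perp}\theta\|\le\|e\|+\|S\theta\|\le K\|e\|.$$

Otherwise $S\theta\ne0$. Let $x=S\theta/\|S\theta\|$, and choose $p\in N_j$ within distance $\alpha$ of $x$. Then

$$\frac{Sb}{\|S\theta\|}-p=(x-p)+\frac{Se}{\|S\theta\|}.$$

The first term lies in $SU_j$ and has norm at most $\alpha$. The second has norm less than $\alpha/\sqrt d$. So the inner product of their sum with $g_\ell$ is bounded in absolute value by the right side of (9). At every position that is not uncertain, $\langle g_\ell,Sb\rangle$ therefore has the sign of $\langle g_\ell,p\rangle$. Thus $h(b)\in H(j,p)$ and $j\in A_{h(b)}$.

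**Property (a) holds with constant probability.** Condition on $W$ and $S$ with $\kappa(S)\le3\beta$.

Fix $p\in N_j$ and a position $\ell$. Write $g_\ell=\gamma p+g'$, where $\gamma=\langle g_\ell,p\rangle$ is a standard Gaussian independent of $g'$. Put

$$Z=\|P_{SU_j}g'\|+\|g'\|/\sqrt d,\qquad\text{so that}\qquad\mathbb EZ\le\sqrt k+1\le2\sqrt k.$$

Inequality (9) implies $|\gamma|\le\alpha(2|\gamma|+Z)$, and hence $|\gamma|\le2\alpha Z$. Since $\Pr[|\gamma|\le s]\le s$ for all $s\ge0$, the position is uncertain with probability at most $4\alpha\sqrt k=1/t$. Different positions are independent, so

$$\mathbb E|H(j,p)|\le(1+1/t)^t\le3.\tag{10}$$

Now suppose that $(i,j)$ is not $S$-close, and let $p\in N_i$ and $p'\in N_j$. These vectors form an angle of at least $\pi/3$, so their signs agree at a given position with probability at most $2/3$. If the position is uncertain for either vector, they share at most two values there. Hence the expected number of values allowed for both is at most $2/3+4/t\le3/4$. By independence of the positions,

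$$\mathbb E|H(i,p)\cap H(j,p')|\le(3/4)^t=\beta.\tag{11}$$

For close pairs, we bound the size of the intersection by (10). Summing over net points gives

$$\mathbb E\sum_h|A_h|\le3\nu|A|,\qquad\mathbb E\sum_h|A_h|^2\le(3\cdot3\beta+\beta)\,\nu^2|A|^2=10\beta\nu^2|A|^2.$$

With probability at least $1/2$, neither sum exceeds four times its bound. In that case, (8) shows that every $A_h$ has size at most $|A|/R\le|A|/2$. Moreover,

$$\sum_h|A_h|^{1+\tau}\le12\nu|A|\,(|A|/R)^\tau=\tfrac12|A|^{1+\tau}.$$

Each attempt therefore succeeds with probability at least $\frac34\cdot\frac12$, which gives the expected running time. □

No separate base case is needed in Algorithm 1. If $|A|<R$, the successful outcomes described above have only empty sets $A_h$.

## B Proofs for the improved approximation ratios

In this appendix, we build the tree with $\tau'=\tau/3$ in place of $\tau$. We take $c=m+1$ for the corresponding value of $m$. Since summands may be repeated, this value of $c$ serves in all our theorems. Logarithms are natural.

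We use the standard embedding bound for subspaces.

**Fact 15** (see [5]). *Let $\varepsilon,\psi\in(0,1)$, and fix $N$ subspaces of dimension at most $s$. A suitably scaled Gaussian matrix $G$ with $O(\varepsilon^{-2}(s\log(2/\varepsilon)+\log(N/\psi)))$ rows satisfies $(1-\varepsilon)\|x\|\le\|Gx\|\le(1+\varepsilon)\|x\|$ on their union with probability at least $1-\psi$.*

For a fixed query $b$ and constant $\varepsilon$, apply this fact to the at most $L^c$ subspaces $\operatorname{span}(b)+V$ with $V\in\oplus^c\mathbb U$. Then $O(\log L)$ rows suffice to guarantee, with probability at least $1-1/(2L)$, that

$$(1-\varepsilon)\operatorname{dist}(b,V)\le\operatorname{dist}(Gb,GV)\le(1+\varepsilon)\operatorname{dist}(b,V)\quad\text{for all }V\in\oplus^c\mathbb U.\tag{12}$$

On this event, a projection with ratio $C$ for the subspaces $GU_j$ gives ratio $C(1+\varepsilon)/(1-\varepsilon)$ for $b$. Computing $Gb$ takes time $O(d\log L)$.

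### B.1 A constant ratio for all queries

**Lemma 16.** *Let $Y$ be a nonempty set of $N$ points in the unit ball of $\mathbb R^d$, let $\eta\in(0,1)$, and let $\Gamma\ge1$. Put $F=d\log^2(2d/\eta)$. There is a table with expected size and construction time $O(NF\exp(3d\,\Gamma^{-2/3}))$ that, for every $u$ in the unit ball, returns in time $O(F)$ a point $p\in Y$ with*

$$\|u-p\|\le2(\Gamma+1)(\operatorname{dist}(u,Y)+\eta).$$

*Proof.* Use the radii $r=\eta,2\eta,4\eta,\dots$, up to the first that is at least $2$. For each radius, take a uniformly shifted grid of side $s=\Gamma r/\sqrt d$. In every cell that meets a ball of radius $r$ around a point of $Y$, store one such point.

A query finds the smallest radius at which its cell is occupied and returns the stored point. This radius is at most $\max\{\eta,2\operatorname{dist}(u,Y)\}$. Cells have diameter $\Gamma r$, so the returned point is within $(\Gamma+1)r$ of $u$. This proves correctness for every choice of shifts.

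For any $\lambda>0$, the number of cells within distance $r$ of a point $p$ is at most

$$\sum_{\text{cells }Q}e^{\lambda(r^2-\operatorname{dist}(p,Q)^2)}=e^{\lambda r^2}\prod_{i=1}^d\ \sum_Ie^{-\lambda\operatorname{dist}(p_i,I)^2},$$

where $I$ ranges over the grid intervals in coordinate $i$. The factors are independent, and each has mean

$$\frac1s\int_{\mathbb R}e^{-\lambda\operatorname{dist}(x,[0,s])^2}dx=1+\frac{\sqrt{\pi/\lambda}}s.$$

With $\lambda=d\,\Gamma^{-2/3}/r^2$, the expected number of cells is at most $\exp((1+\sqrt\pi)\,d\,\Gamma^{-2/3})\le\exp(3d\,\Gamma^{-2/3})$.

We enumerate these cells one coordinate at a time, keeping track of the remaining squared distance. Every feasible prefix extends to a cell, since later coordinates can use the interval containing $p_i$. A cell is a string of $d$ integers of magnitude $O(\sqrt d/\eta)$. Using binary search and a trie, we can compute, insert, or look up such a string in time $O(d\log(2d/\eta))$. There are $O(\log(2/\eta))$ radii, which gives the stated bounds. □

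*Proof of Theorem 4.* For (i), use the refined structure of Section 4 with the tables of Lemma 16, where

$$\eta=\frac1{2K},\qquad\Gamma=(3a/\tau')^{3/2}.$$

By (3) and Lemma 9, the approximation ratio is at most $4(\Gamma+1)$ for every query.

Since $d\le a\log L$, we have $\exp(3d\,\Gamma^{-2/3})\le L^{\tau'}$ and $|Y_v|=O(K^k|A_v|)=\widetilde O(|A_v|)$. By (2), the expected total size and construction time are

$$\widetilde O(L^{1+2\tau'})=O(L^{1+\tau}).$$

We rebuild the tables if their size exceeds twice the bound on its expectation. A query visits $O(\log L)$ nodes and spends time $O(d\log^2(2d/\eta))=O(\log^2L)$ at each.

For (ii), apply (i) to the subspaces $GU_j$, and use (12) with $\varepsilon=1/2$. □

### B.2 The reduction to point search

*Proof of Theorem 5.* We may assume $\varepsilon<1$. Apply the embedding (12), so that the dimension becomes $O(\log L)$. Use the refined structure with $\eta=\varepsilon/(2K)$.

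At each node, store $O(\log L)$ independent copies of the assumed point search structure for $Y_v$, and take the closest of their answers. The normalized residuals depend only on $b$, $G$, and the tree, so they are independent of these structures. Hence, with probability at least $1-1/(2L)$, every search on the path returns a $C$-approximate nearest neighbor. On this event and (12), Lemma 9 gives the ratio $C(1+\varepsilon)^2/(1-\varepsilon)$. Rescaling $\varepsilon$ gives the ratio in the theorem.

We again have $|Y_v|=\widetilde O(|A_v|)$. Since $\sigma\ge1$, Equation (2) implies

$$\sum_v|A_v|^\sigma\le L^{\sigma-1}\sum_v|A_v|\le2L^{\sigma+\tau'}.$$

This proves the space bound. A query consists of one multiplication by $G$ and $O(\log^2L)$ point searches, each on $\widetilde O(L)$ points. It therefore takes time $\widetilde O(d+L^q)$. □

## C The incidence barrier for short sums

*Proof of Proposition 7.* In homogeneous coordinates, the $j$-th line is a plane $E_j=\ker\ell_j\subset\mathbb R^3$ for a linear form $\ell_j$, and a query is a nonzero vector $x\in\mathbb R^3$. Let $\phi(x)$ be the vector of all monomials of degree $c'$ in $x$, and put

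$$U_j=\operatorname{span}\phi(E_j).$$

If $w,w'$ is a basis of $E_j$, then $U_j$ is spanned by the $c'+1$ coefficient vectors of the polynomial map $(s,s')\mapsto\phi(sw+s'w')$. Thus $\dim U_j\le c'+1\le k$, and a basis can be computed in constant time.

Apply the tail projection to $\phi(x)$ and obtain indices $j_1,\dots,j_{c'}$. Answer "yes" exactly when $\ell_{j_i}(x)=0$ for some $i$. Such an answer is always correct.

Conversely, suppose that $x$ lies on one of the lines. Then $\operatorname{dist}(\phi(x),\mathbb U)=0$, so

$$\phi(x)\in U_{j_1}+\dots+U_{j_{c'}}.$$

The product $\ell_{j_1}\cdots\ell_{j_{c'}}$ is a form of degree $c'$, so it equals $f\circ\phi$ for a linear functional $f$. This functional vanishes on each $U_{j_i}$, and hence at $\phi(x)$. Therefore some $\ell_{j_i}(x)$ is zero, and the answer is "yes". □
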